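**The limits of uplift reduction by modified convex hull pricing**

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how large the uplift can be, relative to the payment for energy, in a uninode fixed load power market with $T$ periods. Each generator is committed once for the whole horizon and has a start-up cost, convex variable costs, zero minimum output, and no ramping limits. For modified convex hull pricing, the worst-case ratio of uplift to energy payment is exactly $\max(1,T-1)$. If the bids are the same in all periods and only the load varies, it is $(1/3+o(1))\ln T/\ln\ln T$. We then consider all uniform pricing methods that compensate lost profit over sets containing the offline state and the generator's schedule in every least-cost dispatch. For $T\le2$, none of them has a smaller worst-case ratio than modified convex hull pricing. For large $T$, the best worst-case ratio in this class is $(1+o(1))\ln T$ in general and $(1+o(1))\ln\ln T$ for time-independent bids.

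## 1. Introduction

When generators have start-up costs, uniform prices may fail to support the least-cost dispatch, and the market operator makes up the difference with uplift payments. Convex hull pricing (CHP) chooses the prices that minimize the total lost profit (Hogan and Ring, 2003; Gribik et al., 2007). Borokhov (2016) observed that CHP pays for outputs that the system could never absorb. His modified CHP counts only attainable outputs and never needs more uplift than CHP. That paper treats one period with zero minimum output limits, and Borokhov (2018) extended the method to several periods. Uplift can be removed altogether by additional prices or nonlinear payments (O'Neill et al., 2005; Borokhov, 2019). Here we keep a single price per period.

The standard bounds on the uplift are additive. Arguments of Shapley–Folkman type bound the duality gap in terms of the number of balance constraints and the size of the largest non-convexity (Aubin and Ekeland, 1976; Bertsekas et al., 1983; see Chao, 2019, for CHP). Guo et al. (2026) bound the lost profit under semidefinite pricing by the gap of the relaxation. These bounds do not say which part of the consumers' bill is carried by the prices. Under CHP that part can be arbitrarily small, even with one period and one generator.

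We ask what the modified CHP guarantees in this respect, and how much could be gained from other prices or from a further reduction of the generators' opportunity sets. For the model of Section 2, in which each unit is committed once and has zero minimum output, the worst-case ratio of uplift to energy payment is as follows.

| | Modified CHP | Best admissible method (Section 2.2) |
|---|---|---|
| Bids may vary in time | $\max(1,T-1)$ | $(1+o(1))\ln T$ |
| Only the load varies | $\left(\frac13+o(1)\right)\dfrac{\ln T}{\ln\ln T}$ | $(1+o(1))\ln\ln T$ |

The second row is the main result. It concerns exactly the generators of Borokhov (2016), and it shows that a varying load alone rules out a constant guarantee for every admissible method. We are not aware of earlier sharp bounds of this kind.

Several tools come from the theory of covering problems. We use randomized rounding (Raghavan and Thompson, 1987; Kolliopoulos and Young, 2005) and sets whose translates cover a group inefficiently (Newman, 1967; Bollobás et al., 2011). A cheap unit that falls just short of the load is the device behind the standard knapsack example of Carr et al. (2000). The link between integrality gaps and cost recovery is familiar from cooperative games (Deng et al., 1999). The first row of the table adapts these ideas. The second row also needs cost curves that separate the load levels, and a reduction of the horizon to a few representative periods.

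Section 2 sets up the model. Section 3 treats the modified CHP, and Section 4 treats all admissible methods. The markets that give the lower bounds are constructed in Section 5. Sections 6 and 7 discuss and summarize the results, and the longer proofs are collected in the Appendix.

## 2. The market and the pricing methods

### 2.1 The centralized dispatch problem

Consider a uninode market with loads $d_t>0$, $t=1,\dots,T$, and a finite set $I$ of units. A schedule $x_i=(u_i,g_i)$ of unit $i$ consists of a status for the whole horizon and an output vector. The private feasible set and the cost are

$$X_i=\{(u_i,g_i)\mid u_i\in\{0,1\},\ 0\le g_{it}\le u_ig_{it}^{\max}\ \forall t\},\qquad C_i(x_i)=w_iu_i+\sum_t c_{it}(g_{it}).$$

Here $w_i\ge0$, $g_{it}^{\max}\ge0$, and $c_{it}$ is continuous, convex and non-decreasing with $c_{it}(0)=0$. We assume $\sum_i g_{it}^{\max}>d_t$ for all $t$. The least cost of meeting the load is

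$$\nu=\min\Big\{\sum_i C_i(x_i)\ \Big|\ x_i\in X_i,\ \sum_i g_i=d\Big\}.\qquad(1)$$

The market is *stationary* if $c_{it}$ and $g_{it}^{\max}$ do not depend on $t$.

### 2.2 Admissible pricing and the uplift ratio

A pricing outcome consists of a price vector $p\in R^T$ and opportunity sets $Y_i\subset X_i$. It is *admissible* if each $Y_i$ contains $(0,0)$ and the schedule $x_i^*$ from every solution $x^*$ of (1). The first condition prevents confiscation. The second says that replacing $X_i$ by $Y_i$ leaves the solutions of (1) unchanged. Both CHP and the modified CHP satisfy them. The prices and the sets may depend on all market data in any way.

Each unit is paid the difference between

$$\pi_i(p,Y_i)=\sup_{x_i\in Y_i}[p\cdot g_i-C_i(x_i)]$$

and its profit in the centralized dispatch. The energy payment and the total uplift are therefore

$$E=p\cdot d,\qquad U=\nu-E+\sum_i\pi_i(p,Y_i)\ge0.\qquad(2)$$

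The *uplift ratio* is the least $r\ge0$ with $U\le rE$, or $+\infty$ if there is none.

With $Y_i=X_i$, no choice of prices keeps this ratio bounded. Take one period and one unit with $w>0$ and zero variable cost, as in Example 1 of Borokhov (2016). Then (2) gives $U\ge w-E$ and $U\ge(g^{\max}/d-1)E$, and $g^{\max}/d$ is arbitrary.

### 2.3 The modified convex hull pricing

We apply the construction of Borokhov (2016, 2018) period by period. The attainable outputs of unit $i$ in period $t$ range from

$$\bar g_{it}^{\min}=\max\Big(0,\ d_t-\sum_{j\ne i}g_{jt}^{\max}\Big)\quad\text{to}\quad\bar g_{it}^{\max}=\min(d_t,\ g_{it}^{\max}).$$

For $\varepsilon=(\varepsilon_i)\ge0$, let $B_i(\varepsilon)$ be the box

$$\max(0,\ \bar g_{it}^{\min}-\varepsilon_i)\le g_{it}\le\min(g_{it}^{\max},\ d_t+\varepsilon_i),\quad\forall t.$$

Put $\tilde X_i(\varepsilon)=\{(0,0)\}\cup(\{1\}\times B_i(\varepsilon))$ and $\tilde\pi_i(p,\varepsilon)=\pi_i(p,\tilde X_i(\varepsilon))$. A *modified CHP price* is any limit point, as $\varepsilon\to+0$, of maximizers of $p\cdot d-\sum_i\tilde\pi_i(p,\varepsilon)$. The uplift is computed with $Y_i=\tilde X_i(0)$.

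Let $\hat\pi_i(p,\varepsilon)$ be the profit obtained when the lower bounds of $B_i(\varepsilon)$ are replaced by zero. Put

$$\hat\pi_i(p)=\hat\pi_i(p,0),\qquad D(p)=p\cdot d-\sum_i\hat\pi_i(p).$$

The next statement extends Proposition 3 of Borokhov (2016).

*Proposition 1*: A modified CHP price exists. Every such price $p$ is nonnegative, maximizes $D$, and has uplift $U=\nu-D(p)$.

*Proof.* See the Appendix.

A *fractional response* to $p$ is a family of weights $z_i\in[0,1]$ and outputs $0\le q_i\le\bar g_i^{\max}$ such that

$$\hat\pi_i(p)=z_i[p\cdot q_i-C_i(1,q_i)],\quad\forall i\in I.\qquad(3)$$

Its *supply* is $\sum_iz_iq_i$. If $z_i>0$, then $q_i$ maximizes the profit of the online unit, and this profit is nonnegative. The profit is zero if $0<z_i<1$.

The subdifferential of $\hat\pi_i$ is the convex hull of the profit-maximizing outputs, so it consists of the vectors $z_iq_i$ satisfying (3). Hence $p$ maximizes $D$ if and only if some fractional response to $p$ has supply $d$. For such a response and any $p'$,

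$$D(p')\le\sum_iz_iC_i(1,q_i)=D(p),\qquad(4)$$

with equality only if (3) also holds at $p'$. Thus the same family is a fractional response to every maximizer of $D$.

For any fractional response to $p\ge0$ and any unit with $z_i>0$, we have

$$C_i(1,q_i)\le p\cdot q_i\le E,\qquad c_{it}(y)\le p_ty\quad\text{for }0\le y\le q_{it}.\qquad(5)$$

The last inequality holds because $p_ty-c_{it}(y)$ is concave, vanishes at zero, and is maximized at $q_{it}$. The inequality $p\cdot q_i\le E$ is what the modified CHP gains over CHP.

## 3. The worst case of the modified convex hull pricing

Let $r^{\rm mod}(T)$ be the supremum of the uplift ratio over all markets with at most $T$ periods and all their modified CHP prices. Let $r_{\rm st}^{\rm mod}(T)$ be the same supremum over stationary markets.

*Proposition 2*: $r^{\rm mod}(T)=\max(1,T-1)$ for all $T\ge1$.

*Proof.* The lower bound is given by Example 1 for $T\ge2$ and by Example 3 for $T=1$.

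For the upper bound, consider a market with $T$ periods and a fractional response with supply $d$. Keep the outputs $q_i$ and the integral weights fixed. The values of the remaining weights that preserve the supply form a polytope cut from a cube by $T$ equations. Passing to a vertex, we may assume that $F=\{i\mid0<z_i<1\}$ has at most $T$ elements.

Suppose that the units with $z_i=1$, together with a subset $F'\subset F$, have total output $\sum q_i\ge d$. Reducing outputs does not increase costs, so Proposition 1, (4) and (5) give

$$U\le\sum_{i\in F'}(1-z_i)\,p\cdot q_i\le E\sum_{i\in F'}(1-z_i).\qquad(6)$$

The choice $F'=F$ is always possible. If some choice has $|F'|\le T-1$, we are done.

Otherwise $|F|=T$ and no unit of $F$ can be dropped. Let $\sigma=\sum_{i\in F}(1-z_i)q_i$ be the surplus over $d$ when $F'=F$. Each $i\in F$ then has a period $t(i)$ with $\sigma_{t(i)}<q_{i,t(i)}$. There are two cases.

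- The periods $t(i)$ are distinct. Then they exhaust the horizon, so $\sigma\le d$, and (6) gives $U\le p\cdot\sigma\le E$.
- $t(i)=t(j)=t$ for some $i\ne j$. Then $(2-z_i-z_j)\min(q_{it},q_{jt})\le\sigma_t<\min(q_{it},q_{jt})$. Hence $(1-z_i)+(1-z_j)<1$, and (6) gives $U\le(T-1)E$. ■

In a stationary market, a unit started for one period can serve any other period on the same cost curve. This lowers the worst case considerably, but not to a constant.

*Proposition 3*: As $T\to\infty$,

$$r_{\rm st}^{\rm mod}(T)=\Big(\frac13+o(1)\Big)\frac{\ln T}{\ln\ln T}.$$

*Proof.* The lower bound is Example 2. The upper bound is proved in the Appendix.

## 4. The limits of admissible pricing

For each market, take the infimum of the uplift ratio over all admissible outcomes. Let $r^{\rm opt}(T)$ be the supremum of this infimum over markets with at most $T$ periods, and let $r_{\rm st}^{\rm opt}(T)$ be its stationary counterpart. A lower bound on these numbers must hold for all prices, including negative ones, and all admissible sets. The following criterion provides such bounds.

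*Proposition 4*: Let $\nu>0$, and let $x_i=(1,g_i)$, $i\in J\subset I$, be schedules each of which occurs in some solution of (1). Suppose that, for some $\theta\in[0,1]$ and $\rho>1$,

$$\theta\sum_{i\in J}g_i=\rho d,\qquad\theta\sum_{i\in J}C_i(x_i)\le\nu.$$

Then every admissible outcome has $U\ge(1-1/\rho)\nu$ and uplift ratio at least $\rho-1$.

*Proof.* Admissibility gives $\pi_i(p,Y_i)\ge0$ for all $i$, and $\pi_i(p,Y_i)\ge\theta[p\cdot g_i-C_i(x_i)]$ for $i\in J$. By (2), $U\ge\nu-E$ and $U\ge(\rho-1)E$. Eliminating $E$ gives $U\ge(1-1/\rho)\nu>0$. The ratio is thus infinite if $E\le0$, and at least $\rho-1$ otherwise. ■

The matching upper bounds need no new opportunity sets. It is enough to compute the prices for an inflated load, while the outputs remain truncated at the true load.

*Proposition 5*: Consider a market with at most $T$ periods. Let $n=T$; for a stationary market one may instead take $n=2+\log_2T$. If $\rho\ge1$ and $e^\rho\ge2en\rho^2$, then there is a price $p\ge0$ with

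$$\nu-D(p)\le(\rho+3)\,p\cdot d.$$

*Proof.* See the Appendix.

Since $\tilde\pi_i(p,0)\le\hat\pi_i(p)$, the uplift computed with the sets $\tilde X_i(0)$ is at most $\nu-D(p)$ at every price. Also, $\rho=\ln n+2\ln\ln n+O(1)$ meets the condition of Proposition 5.

*Proposition 6*: The following statements hold.

- For $T\le2$, $r^{\rm opt}(T)=r_{\rm st}^{\rm opt}(T)=1$, and the modified CHP attains this value.
- $r^{\rm opt}(T)=(1+o(1))\ln T$ as $T\to\infty$.
- $r_{\rm st}^{\rm opt}(T)=(1+o(1))\ln\ln T$ as $T\to\infty$.

*Proof.* The upper bounds follow from Propositions 2 and 5. The lower bounds are Examples 3, 4 and 5, respectively. ■

A smaller ratio would be of little use if it required a much larger bill. The optimal order of growth can be reached with payments close to those of the modified CHP.

*Proposition 7*: Let $p^+$ be a modified CHP price with payments $E^+$ and $U^+$. Let $\beta=\rho+3$ with $\rho$ as in Proposition 5, and let $0<\eta\le1$. There is a price $p\ge0$ for which the sets $\tilde X_i(0)$ give

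$$U\le(1+\eta)U^+,\qquad E\le E^++\eta U^+/\beta,\qquad U\le(1+1/\eta)\beta E.$$

*Proof.* If $U^+=0$, take $p^+$. Otherwise let $p'$ be the price from Proposition 5, and put $E'=p'\cdot d$. The convex function $\nu-D$ has minimum $U^+$, so $\beta E'\ge U^+$. Put $\theta=\eta U^+/(\beta E')\le1$ and $p=(1-\theta)p^++\theta p'$. Convexity gives

$$U\le\nu-D(p)\le U^++\theta\beta E'=(1+\eta)U^+.$$

Since $E^+\ge0$, we also have $\eta U^+/\beta\le E\le E^++\eta U^+/\beta$. The three claims follow. ■

## 5. Examples

*Example 1 (modified CHP, time-varying bids).* Let $T\ge2$, $0<\gamma<1/T$, and $d_t=1$ for all $t$. All variable costs are zero. A base unit has zero start-up cost, capacity $1-T\gamma$ in period 1, and capacity $1-\gamma$ in the other periods. For $j=2,\dots,T$, peaking unit $j$ has start-up cost 1, capacity 1 in periods 1 and $j$, and no capacity otherwise. All peaking units are needed, so $\nu=T-1$.

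Take $p=(1,0,\dots,0)$. Run each peaking unit at capacity with weight $z=T\gamma/(T-1)\in(\gamma,1)$. Give the base unit weight 1 and output $(1-T\gamma,1-z,\dots,1-z)$. This is a fractional response with supply $d$, so $p$ maximizes $D$.

By (4), the same family is a response to any other maximizer. The interior output of the base unit forces $p_t=0$ for $t\ge2$, and the zero profit of the peaking units then forces $p_1=1$. Thus the modified CHP price is unique, $E=1$, and $U=T-1-T\gamma$. The ratio tends to $T-1$ as $\gamma\to0$.

*Example 2 (modified CHP, stationary bids).* In Example 1, many units count on the revenue of the same period, although only one of them can collect it. We now produce this effect with cost curves alone. Let $m\ge55$ be an integer, and put $M=m\lceil\ln m\rceil>4m$ and $W=M^{3m+2}$.

There are load levels $k=0,\dots,m$. Level $k$ lasts $L_k$ periods, has load $\ell_k$, and will have price $a_k$, where

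$$\ell_0=1,\quad a_0=M,\quad L_0=M^{3m+1};\qquad \ell_k=M^{k+1},\quad a_k=M^{2k},\quad L_k=M^{3(m-k)}\quad(k\ge1).$$

Thus $L_0a_0\ell_0=W$, and $L_ka_k\ell_k=W/M$ for $k\ge1$. Put $b_0=0$ and $b_k=\ell_k-4M^k$ for $k\ge1$. The units are as follows.

- The base unit has zero start-up cost, capacity $b_m$, and marginal cost $a_k$ on $(b_{k-1},b_k)$ for $k=1,\dots,m$.
- Peaking unit $j$, $1\le j\le m$, has capacity $\ell_j$. Its marginal cost is $0$ on $(0,1)$ and $a_j$ on $(1,\ell_j)$.

Let $p$ equal $a_k$ throughout level $k$. At this price, an optimal online schedule $q_j$ of peaking unit $j$ produces $1$ at levels $k<j$ and $\ell_j$ at levels $k\ge j$. Define its start-up cost $w_j$ so that this schedule earns zero profit. Level 0 contributes $W$ to the margin of revenue over variable cost, and no level contributes a negative amount. Hence $w_j\ge W$.

We first find the energy payment. For $k\ge1$,

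$$\sum_{1\le j<k}\ell_j+(m-k)\le3M^k.\qquad(7)$$

Give each peaking unit the weight $1/m$. Together they supply exactly the load at level 0, where the optimal base output is zero because $a_0<a_1$. By (7), their supply $s_k$ at level $k\ge1$ satisfies

$$4M^k<\ell_k/m\le s_k\le(\ell_k+3M^k)/m\le\ell_k/2.$$

Therefore $b_{k-1}<\ell_k-s_k<b_k$, and $\ell_k-s_k$ is an optimal base output at the price $a_k$. With weight 1 on the base unit, we obtain a fractional response with supply $d$.

By (4), it is a response to every modified CHP price. The base output lies inside a linear segment, so every such price equals $a_k$ throughout each level $k\ge1$. The zero profit of a peaking unit then fixes the sum of the level 0 prices at $W$. Consequently, $E=W(1+m/M)$.

Now consider any feasible dispatch and any $k\ge1$. If peaking unit $k$ is online, its start-up costs at least $W$. If it is offline, then by (7) the capacity with marginal cost at most $a_k$ is at most $b_k+3M^k=\ell_k-M^k$. All other capacity has marginal cost at least $M^2a_k$. The variable cost at level $k$ is then at least

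$$L_k\cdot M^2a_k\cdot M^k=W.$$

These charges are distinct for different $k$, so $\nu\ge mW$. By (2),

$$\frac UE\ge\frac{m}{1+m/M}-1=(1-o(1))m.$$

The market has at most $2M^{3m+1}=\exp((3+o(1))m\ln m)$ periods. The largest $m$ for which this number does not exceed $T$ is $(1/3+o(1))\ln T/\ln\ln T$.

*Example 3 (all admissible methods, one period).* Two units have capacity 1, start-up cost 1, and zero variable cost. The load is $1+\gamma$ with $0<\gamma<1$. Then $\nu=2$, and each unit produces 1 in some optimal dispatch. Proposition 4 applies with $\theta=1$ and $\rho=2/(1+\gamma)$. The resulting lower bound on the ratio tends to 1 as $\gamma\to0$.

The last two examples use Theorem 4.1 of Bollobás et al. (2011), which states the following. For each $0<\delta<1$ and every sufficiently large integer $h$, the cyclic group $Z_N$ with $N=\lfloor h\ln h\rfloor$ has an $h$-element subset $S$ such that

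$$\kappa:=kh/N\ge(1-\delta)\ln h,\qquad(8)$$

where $k$ is the least number of translates of $S$ that cover $Z_N$. Since $\delta$ is arbitrary, we may choose the sets so that $\kappa\ge(1-o(1))\ln N$. Consecutive values of $N$ have ratio tending to 1. Every translate $S+i$ belongs to a minimum cover, because any shift of a minimum cover is again one.

*Example 4 (all admissible methods, time-varying bids).* Index both the periods and the units by $Z_N$, and let $d_t=1$. Unit $i$ has start-up cost 1 and zero variable cost. Its capacity is 1 in the periods of $S+i$ and 0 otherwise.

Then $\nu=k$, and each unit runs at capacity in some optimal dispatch. Proposition 4 applies with $J=I$, $\theta=k/N$, and $\rho=\kappa$. Taking the largest available $N\le T$ gives $r^{\rm opt}(T)\ge(1-o(1))\ln T$.

*Example 5 (all admissible methods, stationary bids).* We encode the translates in the cost curves. To apply Proposition 4, we must do so in a way that leaves all minimum covers with exactly the same cost.

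Let $N\ge6$, $M=N^2$, and $W=M^{4N+1}$. The load levels $j=1,\dots,N$ are identified with the elements of $Z_N$. Level $j$ has load $\ell_j=M^j/2$ and lasts $L_j=M^{4(N-j)}$ periods. Put $a_j=M^{3j}$, so that

$$L_ja_j\ell_j=W/(2M),\qquad\sum_jL_ja_j\ell_j=W/(2N).\qquad(9)$$

Each unit $i\in Z_N$ has start-up cost $W$, capacity $M^N$, and zero marginal cost on $(0,1)$. On the segment $(M^{j-1},M^j)$ its marginal cost is

- $M^2a_j$ throughout, if $j\notin S+i$;
- $a_j$ on the first half and $(2M^2-1)a_j$ on the second half, if $j\in S+i$. In this case we say that unit $i$ covers level $j$.

The curves $c_i$ are convex because $2M^2-1\le M^3$. Both variants have the same average slope, so the value $c_i(M^{j-1})=\bar c_j$ does not depend on $i$. The first half of segment $j$ contains $\ell_j$.

We first show that the online units of an optimal dispatch form a minimum cover. A covering unit can serve level $j$ alone at a cost of at most $a_j\ell_j$ per period. By (9), a minimum cover can therefore meet the load for at most $kW+W/(2N)$. Any dispatch with more than $k$ online units costs more. If no online unit covers some level $j$, the variable cost of that level is at least

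$$L_jM^2a_j(\ell_j-NM^{j-1})=WN(N-2)/2\ge(N+1)W,$$

which is also more, since $k\le N$. This proves the claim and gives $\nu\ge kW$.

Next, fix a minimum cover. For every unit, $a_j$ is a subgradient of $c_i$ at $M^{j-1}$, so $c_i(y)\ge\bar c_j+a_j(y-M^{j-1})$ for all outputs $y$. A period of level $j$ thus costs at least

$$k\bar c_j+a_j(\ell_j-kM^{j-1}).$$

Equality holds when any one covering unit produces $\ell_j-(k-1)M^{j-1}$ and each other online unit produces $M^{j-1}$. This value does not depend on the cover. Hence every minimum cover, dispatched in this way, is optimal.

In particular, each unit $i$ has an optimal dispatch in which its output at level $j$ is

$$g_{ij}=\ell_j\Big[\frac2M+\Big(1-\frac{2k}M\Big)\mathbf 1_{\{j\in S+i\}}\Big].$$

The sum of these outputs over $i$ is $\ell_j[2N/M+h(1-2k/M)]$, the same multiple of the load at every level. Since $c_i(g_{ij})\le a_j\ell_j$, by (9) each of these schedules costs less than $W(1+1/N)$.

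With $\theta=k/(N+1)$, their weighted total cost is at most $kW\le\nu$. Proposition 4 applies with

$$\rho\ge\kappa\,\frac{N-2}{N+1}\ge(1-o(1))\ln N.$$

The market has at most $N^{8N}$ periods. The largest available $N$ with $N^{8N}\le T$ satisfies $\ln N=(1+o(1))\ln\ln T$. Therefore $r_{\rm st}^{\rm opt}(T)\ge(1-o(1))\ln\ln T$.

## 6. Discussion

Discarding the outputs above the load turns an unbounded uplift ratio into a bounded one for each $T$. Our upper bounds use nothing else about the modified sets. Propositions 5 and 6 show that, once the prices are chosen well, no further admissible reduction of the sets improves even the leading constant. What can be improved over long horizons is the choice of prices. Minimizing the uplift may leave the energy payment needlessly small, and Proposition 7 corrects this at a small cost.

Zero minimum output is essential for the upper bounds. Take one period with load 3, and $n\ge2$ costless units whose output is either 0 or 2. Add one flexible unit with capacity 1, start-up cost 1, and zero variable cost. Then $\nu=1$, and each costless unit runs in some optimal dispatch. The proof of Proposition 4, applied to these units with $\theta=1$, gives a ratio of at least $2n/3-1$ for every admissible outcome.

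The lower bounds remain valid if units may shut down and restart, since our examples have no no-load costs and a restart never saves anything. The upper bounds are proved only for one commitment decision per unit. We leave open the sharp rates for stationary markets with both restarts and no-load costs.

These are worst-case results, and the loads in Examples 2 and 5 span many orders of magnitude. They exclude general guarantees and do not predict the uplift in an actual market. They also do not cover nonlinear prices, or rules that merely make units whole at one selected dispatch and ignore the other optimal ones.

## 7. Conclusion

We determined the worst-case ratio of uplift to energy payment in uninode fixed load markets with zero minimum outputs and one commitment decision per unit. For one or two periods, the modified CHP keeps the uplift no larger than the energy payment, and no admissible method guarantees more. For longer horizons its worst-case ratio is $T-1$, or asymptotically $\ln T/(3\ln\ln T)$ with stationary bids. Other prices reduce these values to $(1+o(1))\ln T$ and $(1+o(1))\ln\ln T$, respectively, and no admissible method does better to leading order.

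## Appendix

*Proof of Proposition 1*: Fix $\varepsilon$ with all $\varepsilon_i>0$. We have $\sum_i\bar g_{it}^{\min}\le d_t<\sum_ig_{it}^{\max}$ and $d_t>0$, so $d$ is interior to $\sum_iB_i(\varepsilon)$. Hence $p\cdot d-\sum_i\tilde\pi_i(p,\varepsilon)$ tends to $-\infty$ as $|p|\to\infty$ and has a maximizer. At any maximizer $p$, the optimality condition provides $z_i\in[0,1]$ and $q_i\in B_i(\varepsilon)$ with

$$\tilde\pi_i(p,\varepsilon)=z_i[p\cdot q_i-C_i(1,q_i)],\qquad\sum_iz_iq_i=d.$$

The balance equation implies $z_iq_{it}\ge\bar g_{it}^{\min}$. If $z_i=0$, the lower bounds of $B_i(\varepsilon)$ are therefore already zero. If $z_i>0$, no positive lower bound is active at $q_i$, so by concavity $q_i$ stays optimal when these bounds are replaced by zero. In both cases $\tilde\pi_i(p,\varepsilon)=\hat\pi_i(p,\varepsilon)$. As in (4), $p$ then maximizes $p\cdot d-\sum_i\hat\pi_i(p,\varepsilon)$.

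If $p_t<0$, then $q_{it}=0$ whenever $z_i>0$, which contradicts $d_t>0$. Thus $p\ge0$.

To bound $p_t$ from above, choose $y_i\in(0,g_{it}^{\max})$ for the units with $g_{it}^{\max}>0$ so that $\sum y_i>d_t$. Suppose that $p_t$ exceeds both the right derivative of $c_{it}$ at $y_i$ and $[w_i+c_{it}(y_i)]/\min(y_i,d_t)$ for each of these units. Then each has $z_i=1$ and $q_{it}\ge\min(y_i,d_t+\varepsilon_i)$, so the supply exceeds $d_t$. This contradiction bounds the maximizers uniformly in $\varepsilon$, and a limit point exists.

Both $\tilde\pi_i$ and $\hat\pi_i$ are jointly continuous in $p$ and $\varepsilon\ge0$. Passing to the limit, every modified CHP price is nonnegative, maximizes $D$, and satisfies $\tilde\pi_i(p,0)=\hat\pi_i(p)$. Now (2) gives $U=\nu-D(p)$. ■

The remaining proofs use a standard tail bound. If $Z_i\in[0,1]$ are independent and their means sum to at least $\rho\ge1$, then

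$$\Pr\Big(\sum_iZ_i<1\Big)\le\rho e^{1-\rho}.\qquad(10)$$

Indeed, $\rho^{-Z_i}\le1-(1-1/\rho)Z_i$, so the mean of $\rho^{-\sum Z_i}$ is at most $e^{1-\rho}$. Markov's inequality gives (10).

We also need to select representative periods.

*Lemma*: Let $P$ be a set of at most $T$ periods, with numbers $p_t\ge0$ and $y_t>0$ such that $p_ty_t\le E$. Let $a,b\ge1$ and $ab>1$. There is a set $Q\subset P$ with $|Q|\le2+\ln T/\ln(ab)$ such that each $s\in P$ has a representative $t\in Q$ satisfying

$$y_s\le ay_t,\qquad p_ty_s\le bp_sy_s+E/T.\qquad(11)$$

*Proof.* Among the periods with $p_ty_t\le E/T$, if any, select one with the largest $y_t$. It represents all of them. Let $P'$ be the set of the other periods.

At step $k$, let $s_k$ be a period of lowest price among those in $P'$ that have no representative yet. Among all periods of $P'$ with price at most $bp_{s_k}$, select a period $t_k$ with the largest $y_{t_k}$. Assign $t_k$ to every unrepresented $s$ with $y_s\le ay_{t_k}$, which includes $s_k$. For these periods $p_{t_k}\le bp_{s_k}\le bp_s$, so (11) holds.

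If a further step is needed, then $y_{s_{k+1}}>ay_{t_k}\ge ay_{s_k}$. The choice of $t_k$ then forces $p_{s_{k+1}}>bp_{s_k}$. The product $p_{s_k}y_{s_k}$ thus grows by a factor greater than $ab$ at each step while staying in $(E/T,E]$. There are at most $1+\ln T/\ln(ab)$ steps. ■

*Proof of the upper bound in Proposition 3*: Let $T$ be large, and put

$$\lambda=\frac{\ln T}{(\ln\ln T)^2},\qquad\rho=2\ln\ln T,\qquad\mu=\lambda/\rho\ge1.$$

Take a modified CHP price $p$ and a fractional response with supply $d$. Since $D(p)\ge D(0)=0$, we have $U\le\nu$, and it suffices to construct a cheap feasible dispatch. By (5), $\sum_iz_iw_i\le E$, and $w_i\le E$ whenever $z_i>0$.

Stationarity enters through the following consequence of (5). If a group of online units with $z_i>0$ has $\sum q_{it}\ge y$ for some period $t$, then it can produce $y$ in *any* period at a variable cost of at most $p_ty$.

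First, commit every unit with $z_i\ge1/\lambda$, and let it produce $z_iq_i$. The start-up costs are at most $\lambda E$ and the variable costs at most $E$. With $F=\{i\mid0<z_i<1/\lambda\}$, the residual load is

$$y_t=\sum_{i\in F}z_iq_{it}\le d_t.$$

Split the periods with $y_t>0$ into two sets. Let $P_1$ contain those in which some $i\in F$ has $q_{it}\ge\mu y_t$, and let $P_2$ contain the rest.

For $s\in P_1$ we have $\mu y_s\le d_s$, because $q_{is}\le d_s$. Apply the Lemma to $P_1$ with $a=\mu$ and $b=\lambda\mu$. For each representative $t$, commit one unit $i\in F$ with $q_{it}\ge\mu y_t$. These start-ups cost at most

$$\Big(2+\frac{\ln T}{\ln(\lambda\mu^2)}\Big)E.$$

If $t$ represents $s$, then $y_s\le\mu y_t\le q_{it}$. This unit can therefore produce $y_s$ in period $s$ at a cost of at most

$$p_ty_s\le\lambda\mu p_sy_s+E/T\le\lambda p_sd_s+E/T.$$

The residual loads of $P_1$ thus have total variable cost at most $(\lambda+1)E$.

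Apply the Lemma to $P_2$ with $a=1$ and $b=2$. It gives at most $2+\log_2T$ representatives. Sample each $i\in F$ independently with probability $\lambda z_i$, and let $\xi_i$ be the indicator of being sampled. For a representative $t$, the variables $\xi_iq_{it}/(\mu y_t)$ lie in $[0,1]$, and their means sum to $\lambda/\mu=\rho$. By (10), the probability that $\sum_{i\in F}\xi_iq_{it}<y_t$ for some representative is at most

$$(2+\log_2T)\rho e^{1-\rho}\le1/2.$$

The expected start-up cost of the sample is at most $\lambda E$. Hence some sample covers $y_t$ at all representatives and has start-up cost at most $2\lambda E$. Commit its units. By (11), they can produce $y_s$ in each $s\in P_2$ at a cost of at most $2p_sy_s+E/T$, which is at most $3E$ in total.

Adding all the costs, we obtain

$$U\le\nu\le\Big(\frac{\ln T}{\ln(\lambda\mu^2)}+4\lambda+7\Big)E.$$

Finally, $\ln(\lambda\mu^2)=(3-o(1))\ln\ln T$ and $\lambda=o(\ln T/\ln\ln T)$. ■

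*Proof of Proposition 5*: Put $D_\rho(p)=\rho\,p\cdot d-\sum_i\hat\pi_i(p)$, so that

$$\nu-D(p)=\nu-D_\rho(p)+(\rho-1)\,p\cdot d.\qquad(12)$$

If $D_\rho(p)\ge\nu-p\cdot d$ for some $p\ge0$, then (12) proves the claim. Otherwise $D_\rho$ tends to $-\infty$ at infinity on the nonnegative orthant and attains its maximum there at some $p$. Write $E=p\cdot d$.

The optimality condition gives a fractional response with $\sum_iz_iq_i\ge\rho d$ and $p\cdot\sum_iz_iq_i=\rho E$. By (3),

$$\sum_iz_iC_i(1,q_i)=D_\rho(p)\le\rho E.$$

If $n=T$, let $Q$ be the set of all periods. For the stationary choice of $n$, take $Q$ from the Lemma with $y_t=d_t$, $a=1$, and $b=2$. In both cases $|Q|\le n$.

Sample each unit independently with probability $z_i$. Since $q_{it}/d_t\in[0,1]$, the bound (10) shows that the sampled outputs fall short of $d_t$ for some $t\in Q$ with probability

$$f\le n\rho e^{1-\rho}\le1/(2\rho)\le1/2.$$

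Conditioning on success, we find a set $J$ of units with $z_i>0$ such that $\sum_{i\in J}q_{it}\ge d_t$ for all $t\in Q$ and

$$\sum_{i\in J}C_i(1,q_i)\le\frac{D_\rho(p)}{1-f}\le(1+2f)D_\rho(p)\le D_\rho(p)+E.$$

If $Q$ contains all periods, reducing the outputs gives $\nu\le D_\rho(p)+E$. In the stationary case, (5) and (11) show that the units of $J$ can serve each period $s$ at a variable cost of at most $2p_sd_s+E/T$. Then $\nu\le\sum_{i\in J}w_i+3E\le D_\rho(p)+4E$. In either case (12) gives the claim. ■

## References

Aubin, J.-P., Ekeland, I. (1976). Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research* 1, 225–245.

Bertsekas, D., Lauer, G., Sandell, N., Posbergh, T. (1983). Optimal short-term scheduling of large-scale power systems. *IEEE Transactions on Automatic Control* 28, 1–11.

Bollobás, B., Janson, S., Riordan, O. (2011). On covering by translates of a set. *Random Structures & Algorithms* 38, 33–67. arXiv:0910.3815.

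Borokhov, V. (2016). Modified convex hull pricing for fixed load power markets. arXiv:1612.04607.

Borokhov, V. (2018). Modified convex hull pricing for power markets with price-sensitive load. *International Journal of Electrical Power and Energy Systems* 100, 422–437.

Borokhov, V. (2019). Utilizing the redundant constraints for the uplift payment elimination. arXiv:1905.07966.

Carr, R., Fleischer, L., Leung, V., Phillips, C. (2000). Strengthening integrality gaps for capacitated network design and covering problems. *Proceedings of SODA 2000*, 106–115.

Chao, H. (2019). Incentives for efficient price formation in markets with non-convexities. PJM Interconnection report.

Deng, X., Ibaraki, T., Nagamochi, H. (1999). Algorithmic aspects of the core of combinatorial optimization games. *Mathematics of Operations Research* 24, 751–766.

Gribik, P., Hogan, W., Pope, S. (2007). Market-clearing electricity prices and energy uplift. Harvard University working paper.

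Guo, C., Henderson, L., Cory-Wright, R., Yang, B. (2026). Pricing discrete and nonlinear markets with semidefinite relaxations. arXiv:2602.15722.

Hogan, W., Ring, B. (2003). On minimum-uplift pricing for electricity markets. Harvard University working paper.

Kolliopoulos, S., Young, N. (2005). Approximation algorithms for covering/packing integer programs. *Journal of Computer and System Sciences* 71, 495–505.

Newman, D. J. (1967). Complements of finite sets of integers. *Michigan Mathematical Journal* 14, 481–486.

O'Neill, R., Sotkiewicz, P., Hobbs, B., Rothkopf, M., Stewart, W. (2005). Efficient market-clearing prices in markets with nonconvexities. *European Journal of Operational Research* 164, 269–285.

Raghavan, P., Thompson, C. (1987). Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica* 7, 365–374.
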